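# The Least Degree and the Least Bandwidth of a Density with Prescribed Moments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate how smooth a density with given moments can be. For every interior point of the $n$-th moment space of $[0,1]$, the least degree $d$ of a nonnegative polynomial density with those moments satisfies $\Lambda-1\le n+d<18\Lambda$, where $\Lambda$ is the largest eigenvalue of an explicit matrix of order $n+1$. Similar bounds, with the factor 9, hold for the least order of a moving average with given positive definite autocorrelations and for the least bandwidth of a density on the line. On the line we prescribe $2n$ moments with positive definite Hankel matrix, the last one as an upper bound. The density of least bandwidth is then unique, and it is the limit of the smoothest Sobolev densities as the order of the penalty increases. We also characterize the infinite moment sequences of densities whose characteristic function has compact support.

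**KEYWORDS :** Moment, Polynomial Density, Band-limited Density, Moving Average, Spectral Factorization.

## 1. INTRODUCTION

Let $\mathsf M_n$, $n\ge1$, be the set of vectors $\mathbf c=(c_1,\cdots,c_n)$ with $c_i=\int_0^1t^i\,d\mu(t)$ for some probability measure $\mu$, and put $c_0=1$. The classical theory of moments describes the measures with moments $\mathbf c$ that have the fewest atoms (cf. Kreĭn and Nudel'man (1977)). Hong and Kim (1995) looked for the opposite extreme. For $\mathbf c$ interior to $\mathsf M_n$ and $n\ge m-1$, they proved that exactly one density with these moments minimizes

$$J_m(f)=\int (f^{(m)}(t))^2\,dt .$$

Their theorem does not say how much smoothness a given moment vector allows.

We study this question at the top of the scale of penalties. On an interval, $J_m(f)$ vanishes for large $m$ exactly when $f$ is a polynomial. On the line, $J_m(f)^{1/(2m)}$ tends to the *bandwidth* of $f$, the least $T\le\infty$ such that the characteristic function $\hat f$ vanishes outside $[-T,T]$. This leads to three problems.

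**Problem (P1).** Given $\mathbf c$ in the interior of $\mathsf M_n$,

$$\begin{array}{ll}\textit{Minimize}&\text{the degree of a polynomial } f\ge0 \text{ on }[0,1]\\ \textit{subject to:}&\int_0^1t^if(t)\,dt=c_i,\quad i=0,\cdots,n.\end{array}$$

**Problem (P2).** Given $\gamma_0=1,\gamma_1,\cdots,\gamma_n$, with $\gamma_{-k}=\bar\gamma_k$ and $\mathbf\Gamma=(\gamma_{k-j})_{j,k=0}^n$ positive definite,

$$\begin{array}{ll}\textit{Minimize}&\text{the degree of a trigonometric polynomial } g\ge0\\ \textit{subject to:}&\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\theta}g(\theta)\,d\theta=\gamma_k,\quad k=0,\cdots,n.\end{array}$$

**Problem (P3).** Given real $c_0=1,c_1,\cdots,c_{2n}$, with $\mathbf H=(c_{j+k})_{j,k=0}^n$ positive definite,

$$\begin{array}{ll}\textit{Minimize}&\text{the bandwidth of a density } f \text{ on }\mathbb R\\ \textit{subject to:}&\int x^if(x)\,dx=c_i\ \ (i<2n),\quad \int x^{2n}f(x)\,dx\le c_{2n}.\end{array}$$

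The value of (P2) is the least order of a moving average process with the autocorrelations $\gamma_1,\cdots,\gamma_n$. The inequality in (P3) makes the constraints closed under weak convergence.

For $n=1$, Fejér (1916) solved (P2) and Bohman (1960) solved (P3). Ehm, Gneiting and Richards (2004) treat a multivariate form of Bohman's problem. For general $n$, the matching of correlations by finite sequences was studied by Steinhardt (1988). Polynomial densities are used by Lasserre (2011) and by de Klerk, Kuhn and Postek (2020). For a fixed degree their existence is a semidefinite feasibility problem, but this does not show how large the degree must be. For infinite moment sequences, di Dio (2024) gives criteria for regular densities with compact support, and Berg (2025) studies a family of analytic densities in the indeterminate case. We know of no published two-sided estimate for the values of (P1)–(P3) that holds for all data.

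This paper gives such estimates, with constants that depend neither on $n$ nor on the moments. For $j,k=0,\cdots,n$ put

$$\mathbf\Delta=\big((j+k-n)\gamma_{k-j}\big),\qquad \mathbf G=\big(i(j-k)c_{j+k-1}\big),$$

where $c_{-1}=0$, and define

$$\Lambda=\lambda_{\max}(\mathbf\Gamma^{-1}\mathbf\Delta),\qquad \Omega=\lambda_{\max}(\mathbf H^{-1}\mathbf G).$$

In (P1) we write $t=\sin^2(\theta/2)$ and take $\gamma_k=\int\cos k\theta\,d\mu(t)$, which is a linear combination of $c_0,\cdots,c_k$. If $d$, $d_{\mathbb T}$ and $T$ denote the values of the three problems, we prove that

$$\Lambda-1\le n+d<18\Lambda,\qquad \Lambda\le n+d_{\mathbb T}<9\Lambda,\qquad \Omega\le T\le9\Omega .$$

The first two estimates are in Section 2. Section 3 proves the third. It also shows that (P3) has a unique solution, which is the limit of the minimizers of $J_m$. Finally, an infinite positive definite moment sequence belongs to a density of finite bandwidth if and only if $\Omega$ stays bounded as $n\to\infty$.

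## 2. THE LEAST DEGREE

The lower bounds follow from Parseval's identity, and the work lies in the upper bounds. If no density of low degree exists, a polynomial $P$ separates the data from all such densities. We use a fixed point argument to majorize $P$ in terms of a polynomial $q$ whose phase has a bounded derivative. We then construct a multiple of $q$ that is concentrated where this derivative is largest, and this contradicts the separation.

The majorization is in the spirit of the iteration of Rubio de Francia (1984). Bounds on a phase derivative are a familiar tool in model spaces, both for Bernstein inequalities (Dyakonov (2002)) and for the construction of multipliers (Havin and Mashreghi (2003)). No result of these three papers is needed below.

### 2.1 Background Mathematics

In this section $z=e^{i\theta}$, an integral without limits is the mean over the unit circle, and $\|\cdot\|$ is the corresponding $L^2$ norm. Let $\mathcal P_n$ be the cone of nonnegative trigonometric polynomials of degree $\le n$. Define the linear functional $L$ by $L(z^k)=\gamma_k$, $|k|\le n$.

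For an algebraic polynomial $F$ of degree $\le M$ put

$$w_M(F)=2\,\mathrm{Re}(zF'\bar F)-M|F|^2,\qquad F^*(z)=z^M\overline{F(1/\bar z)} .$$

On the circle $|F^*|=|F|$ and $w_M(F^*)=-w_M(F)$. If $q=\sum_{k=0}^na_kz^k$, then $L(|q|^2)=\mathbf a^*\mathbf\Gamma\mathbf a$ and $L(w_n(q))=\mathbf a^*\mathbf\Delta\mathbf a$. Hence

$$\Lambda=\max_{q\ne0}\frac{L(w_n(q))}{L(|q|^2)}, \tag{2.1}$$

and $q=z^n$ shows that $\Lambda\ge n$. If $q=\kappa\prod_{j=1}^n(z-z_j)$, then logarithmic differentiation gives, wherever $q\neq0$,

$$w_n(q)=\beta|q|^2,\qquad \beta(z)=\sum_{j=1}^n\frac{1-|z_j|^2}{|z-z_j|^2}. \tag{2.2}$$

When all the $z_j$ lie in the open unit disc, the maximum of a single term gives

$$\frac{1+|z_j|}{1-|z_j|}\le\max\beta . \tag{2.3}$$

We use three known facts.

**Proposition 2.1.** (Fejér–Riesz) Every nonzero $Q\in\mathcal P_n$ equals $|q|^2$ for exactly one $q=\kappa\prod_{j=1}^n(z-z_j)$ with $\kappa>0$ and all $|z_j|\le1$.

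**Proof.** See Szegő (1975), Section 1.2, where the statement is given for $q^*$. □

We call this $q$ the *factor* of $Q$.

**Proposition 2.2.** Let $q$ have degree $n$ and all its zeros in the open disc. The orthogonal complement of $qH^2$ in the Hardy space $H^2$ is

$$\mathcal K=\{p/q^*\mid \deg p<n\}.$$

It is invariant under the backward shift $Sh=(h-h(0))/z$, and $|h(z)|^2\le\beta(z)\|h\|^2$ for $h\in\mathcal K$ and $|z|=1$.

**Proof.** See Garcia, Mashreghi and Ross (2016). The inequality is the Schwarz inequality for the orthonormal basis $\frac{(1-|z_k|^2)^{1/2}}{1-\bar z_kz}\prod_{j<k}\frac{z-z_j}{1-\bar z_jz}$, $k=1,\cdots,n$. □

**Proposition 2.3.** The Legendre polynomial $\ell_k$, normalized by $\ell_k(1)=1$, satisfies

$$\int_0^y\frac{\ell_k(1-2s)}{\sqrt{s(y-s)}}\,ds=\pi\,\ell_k(\sqrt{1-y})^2,\qquad 0<y<1.$$

**Proof.** The addition theorem (Whittaker and Watson (1927), Section 15.7) gives

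$$\pi\ell_k(\cos\alpha)^2=\int_0^\pi\ell_k(\cos^2\alpha+\sin^2\alpha\cos\chi)\,d\chi .$$

Put $y=\sin^2\alpha$ and $s=y\sin^2(\chi/2)$. □

### 2.2 Trigonometric moments

For a nonzero $Q\in\mathcal P_n$ with factor $q$, define $W(Q)=w_n(q)$. The map $W$ is not linear.

**Lemma 2.1.** The factor of $Q$ and $W(Q)$ depend continuously on $Q$. Moreover $W(Q)\in\mathcal P_n$ and $L(W(Q))\le\Lambda L(Q)$.

**Proof.** Let $Q_i\to Q\ne0$. The factors $q_i$ are bounded, since $\|q_i\|^2=\int Q_i$. Take any subsequence along which their leading coefficients and zeros converge. The limit $q$ satisfies $|q|^2=Q$ and has the form in Proposition 2.1, so it is the factor of $Q$. This proves continuity. The other assertions follow from (2.2) and (2.1). □

**Lemma 2.2.** Let $P\neq0$ be a real trigonometric polynomial of degree $\le n$ with $L(P)=0$. There is a polynomial $q$ of degree $n$, with all its zeros in the open disc, such that on the circle

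$$\max\beta=2\Lambda\qquad\text{and}\qquad P\le(\Lambda-\beta)|q|^2 .$$

**Proof.** Put $b=2\Lambda$ and $K=\{Q\in\mathcal P_n\mid L(Q)=1\}$. Since $\mathbf\Gamma$ is positive definite, the convex set $K$ is compact and $P$ takes a negative value. For strictly positive $Q\in K$ define

$$\tau(Q)=\frac1{\max(-P/Q)},\qquad s(Q)=1-\frac{L(W(Q))}{b},$$

$$\Phi(Q)=\frac{W(Q)}b+s(Q)\big(Q+\tau(Q)P\big).$$

Here $\tau(Q)>0$, the minimum of $Q+\tau(Q)P$ is zero, and $s(Q)\ge1/2$ by Lemma 2.1. Thus $\Phi(Q)\ge0$. Also $L(\Phi(Q))=1$, because $L(P)=0$. So $\Phi$ maps the strictly positive elements of $K$ continuously into $K$.

Let $0<\epsilon\le1/2$. The map $Q\mapsto\epsilon+(1-\epsilon)\Phi(Q)$ sends the nonempty compact convex set $\{Q\in K\mid Q\ge\epsilon\}$ into itself. By Brouwer's theorem it has a fixed point $Q_\epsilon$. Since $Q_\epsilon\ge(1-\epsilon)W(Q_\epsilon)/b$, the function $\beta$ belonging to $Q_\epsilon$ is at most $2b$. By (2.3), the zeros of the factors stay in a fixed compact subset of the open disc.

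Let $Q\in K$ be a limit point of $Q_\epsilon$ as $\epsilon\to0$. By Lemma 2.1 its factor has all its zeros in the open disc. Hence $Q>0$, and by continuity $\Phi(Q)=Q$. With $s=s(Q)$ and $\tau=\tau(Q)$, this equation reads

$$(b-\beta)Q=bs\,(Q+\tau P).$$

The right side has minimum zero, so $\max\beta=b$. Furthermore

$$bs\tau P=\big(b(1-s)-\beta\big)Q\le(\Lambda-\beta)Q .$$

The factor of $Q/(bs\tau)$ is the required polynomial. □

In the next three lemmas $q$ is any polynomial of degree $n$ with all its zeros in the open disc, and $b=\max\beta\ge1$. We rotate the variable so that $\beta(1)=b$. The conclusion of Lemma 2.5 is not affected by this rotation.

**Lemma 2.3.** Every polynomial $F$ of degree $<N$ satisfies

$$|F(1)|^2\le\Big(1+\frac Nb\Big)\int\beta|F|^2 .$$

**Proof.** Put

$$\pi_j=\frac{1-|z_j|^2}{b\,|1-z_j|^2},\qquad X_j(\theta)=\frac{|z-z_j|^2}{|1-z_j|^2},\qquad X=\sum_j\pi_jX_j .$$

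Then $\sum\pi_j=1$, and Jensen's inequality gives $\beta=b\sum\pi_j/X_j\ge b/X$.

The function $X$ is a trigonometric polynomial of degree at most one with $X(0)=1$. The derivative of $\beta$ at its maximum $\theta=0$ equals $-bX'(0)$, so $X'(0)=0$. By (2.3), $X(\pi)\le b^2$. With $r=(b-1)/(b+1)$ we therefore have

$$X\le\cos^2\frac\theta2+b^2\sin^2\frac\theta2=\frac{|z-r|^2}{(1-r)^2},\qquad\text{so}\qquad \beta\ge\omega:=\frac{1-r^2}{|z-r|^2}.$$

The polynomials $1$ and $z^{k-1}(z-r)/\sqrt{1-r^2}$, $k\ge1$, are orthonormal for the Poisson kernel $\omega$. Their squares at $z=1$ are $1$ and $1/b$. Expanding $F$ and using the Schwarz inequality, we obtain $|F(1)|^2\le(1+(N-1)/b)\int\omega|F|^2$. □

**Lemma 2.4.** If $h\in\mathcal K$ and $N\ge b$ is an integer, then $\|S^Nh\|^2\le e^{1-N/b}\|h\|^2$.

**Proof.** For $h=\sum h_kz^k$ in $\mathcal K$ let

$$V(h)=\sum_{k\ge0}\|S^kh\|^2=\sum_{k\ge0}(k+1)|h_k|^2 .$$

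Put $B=q/q^*$ and $D=-i\,d/d\theta$. On the circle $|B|=1$ and $DB=\beta B$. If $h=p/q^*$, then the function $\tilde h=B\,\overline{zh}=z^{n-1}\bar p/q^*$ has only nonnegative frequencies. Hence

$$0\le\int (D\tilde h)\,\overline{\tilde h}=\int\beta|h|^2-V(h).$$

Thus $V(h)\le b\|h\|^2$ on $\mathcal K$, and so

$$V(Sh)=V(h)-\|h\|^2\le e^{-1/b}V(h).$$

Let $l=\lceil b\rceil$. The norms $\|S^kh\|$ are nonincreasing and $\mathcal K$ is invariant under $S$. Therefore

$$b\|S^Nh\|^2\le l\|S^Nh\|^2\le V(S^{N-l+1}h)\le e^{-(N-l+1)/b}\,b\|h\|^2 .$$

Since $l-1<b$, the lemma follows. □

**Lemma 2.5.** If $N\ge9b/2$ is an integer, then $q$ has a nonzero polynomial multiple $F$ of degree $<N$ such that

$$\int\beta|F|^2\ge\frac{6b}{11}\,\|F\|^2 .$$

**Proof.** By Proposition 2.2, a polynomial of degree $<N$ is a multiple of $q$ if and only if it is orthogonal to all the truncations $h-z^NS^Nh$, $h\in\mathcal K$. So there is an orthogonal decomposition

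$$1+z+\cdots+z^{N-1}=F+G,\qquad G=h-z^NS^Nh,$$

in which $q$ divides $F$ and $h\in\mathcal K$. For polynomials of degree $<N$, the inner product with the left side is evaluation at 1. Hence

$$G(1)=\|G\|^2,\qquad F(1)=\|F\|^2=N-\|G\|^2 .$$

Lemma 2.4 gives $\|S^Nh\|\le e^{-7/4}\|h\|\le\|h\|/5$, so $\|G\|^2\ge\frac{24}{25}\|h\|^2$. Applying Proposition 2.2 to $h$ and to $S^Nh$, we get

$$\|G\|^4=G(1)^2\le\frac{36}{25}\,b\|h\|^2\le\frac32\,b\|G\|^2 .$$

Thus $F(1)\ge N-3b/2>0$. By Lemma 2.3,

$$\int\beta|F|^2\ge\frac{F(1)}{1+N/b}\|F\|^2\ge b\,\frac{N-3b/2}{N+b}\|F\|^2\ge\frac{6b}{11}\|F\|^2 .\qquad\square$$

We can now estimate the value of (P2).

**Theorem 2.1.** (The least order of a moving average) If $\mathbf\Gamma$ is positive definite, then problem (P2) has a solution and

$$\Lambda\le n+d_{\mathbb T}<9\Lambda .$$

**Proof.** *Lower bound.* Let $g\in\mathcal P_k$ have the given moments, let $\psi$ be its factor, and put $M=n+k$. By (2.2), $w_k(\psi)\ge0$. For every $q$ of degree $\le n$ we therefore have

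$$w_M(q\psi)=g\,w_n(q)+|q|^2w_k(\psi)\ge g\,w_n(q). \tag{2.4}$$

If $F=\sum_{j\le M}F_jz^j$, then $\int w_M(F)=\sum(2j-M)|F_j|^2\le M\|F\|^2$. Integrating (2.4) gives $L(w_n(q))\le M\,L(|q|^2)$. So $\Lambda\le M$.

*Upper bound.* Let $N=\lceil9\Lambda\rceil$ and $k=N-1-n\ge0$. The moment vectors of the functions $g\in\mathcal P_k$ with $\int g=1$ form a compact convex set. Suppose that it does not contain $(\gamma_1,\cdots,\gamma_n)$. By strict separation, and after subtracting a constant, there is a real trigonometric polynomial $P$ of degree $\le n$ such that

$$L(P)=0,\qquad \int Pg>0\quad\text{for all nonzero } g\in\mathcal P_k. \tag{2.5}$$

Take $q$ from Lemma 2.2, so that $b=2\Lambda$ and $N\ge9b/2$. Take $F=q\psi$ from Lemma 2.5. Then $\deg\psi\le k$, and

$$\int P|\psi|^2\le\int(\Lambda-\beta)|F|^2\le\Big(\Lambda-\frac{12}{11}\Lambda\Big)\|F\|^2<0 .$$

This contradicts (2.5). Hence $n+d_{\mathbb T}\le N-1<9\Lambda$. □

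**Remark 1.** The lower bound is attained when $\gamma_1=\cdots=\gamma_n=0$. For $n=1$ we have $\Lambda=(1-|\gamma_1|^2)^{-1/2}$. By Fejér's theorem, degree $k$ is then possible exactly when $|\gamma_1|\le\cos(\pi/(k+2))$. Letting $|\gamma_1|\to1$ shows that 9 cannot be replaced by a number below $\pi$. We have not determined the best constant.

**Remark 2.** One cannot replace $\Lambda$ by the Markov–Bernstein constant $\sup_q\{L(|q'|^2)/L(|q|^2)\}^{1/2}$. To see this, let

$$\zeta=e^{i\pi/n},\qquad q=\prod_{j=1}^{n-1}(z-\zeta^j),\qquad \psi=\prod_{j=n}^{2n-1}(z-\zeta^j),$$

and take the moments of $|\psi|^2/\|\psi\|^2$. Then $d_{\mathbb T}\le n$. Since $q\psi=1+\cdots+z^{2n-1}$, the Schwarz inequality gives

$$\frac{\|q'\psi\|}{\|q\psi\|}\ge\Big|\frac{q'(1)}{q(1)}\Big|\ge\frac12\sum_{j=1}^{n-1}\cot\frac{\pi j}{2n}\sim\frac n\pi\log n .$$

### 2.3 Moments on the interval

Let $\mathbf c$ be interior to $\mathsf M_n$. Some density has these moments (Hong and Kim (1995)), so $\mathbf\Gamma$ is positive definite. A polynomial $f$ corresponds to the cosine polynomial $g(\theta)=\frac\pi2f(\sin^2(\theta/2))$ of the same degree. It satisfies the constraints of (P1) if and only if

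$$g\ge0,\qquad \int z^jg\,|\sin\theta|=\gamma_j,\quad |j|\le n. \tag{2.6}$$

Two lemmas deal with the weight $|\sin\theta|$.

**Lemma 2.6.** If $\deg F\le M$, then $\int w_M(F)|\sin\theta|\le(M+1)\int|F|^2|\sin\theta|$.

**Proof.** The function $U=F^*\sqrt{1-z^2}$ is analytic in the disc. So $zU'\bar U$ has a nonnegative mean on every circle $|z|=r<1$. Moreover

$$zU'\bar U=|1-z^2|\Big(z(F^*)'\,\overline{F^*}-\frac{z^2}{1-z^2}|F^*|^2\Big)$$

is bounded, so we may let $r\to1$. On the unit circle, $\mathrm{Re}\{-z^2/(1-z^2)\}=1/2$. We obtain

$$\int\big(w_M(F^*)+(M+1)|F|^2\big)|\sin\theta|\ge0 ,$$

and $w_M(F^*)=-w_M(F)$. □

**Lemma 2.7.** For every $M\ge1$ there is a cosine polynomial $v\ge0$ of degree $\le M$ such that $\int Uv\,|\sin\theta|=\int U$ for all trigonometric polynomials $U$ of degree $\le M$.

**Proof.** Let $k$ be the odd number in $\{M,M+1\}$ and put $u(\theta)=\int_0^\theta\ell_k(\cos\phi)\,d\phi$. The integrand contains only odd frequencies. So $u$ is a sine polynomial of degree $k$, and $u=v\sin\theta$ for a cosine polynomial $v$ of degree $k-1$. For $1\le j\le k$,

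$$\int_0^\pi u\cos j\theta\,d\theta=-\frac1j\int_0^\pi\ell_k(\cos\theta)\sin j\theta\,d\theta=0,$$

because $\sin j\theta/\sin\theta$ is a polynomial of degree $j-1$ in $\cos\theta$.

It remains to prove $u>0$ on $(0,\pi)$, after which $v$ can be normalized. Let $\sigma=\sin^2(\theta/2)$. Then $u=\int_0^\sigma\ell_k(1-2s)\{s(1-s)\}^{-1/2}ds$. Insert the elementary identity

$$\frac1{\sqrt{1-s}}=\frac{\sqrt{1-\sigma}}\pi\int_s^\sigma\frac{dy}{(1-y)\sqrt{(\sigma-y)(y-s)}}$$

and change the order of integration. Proposition 2.3 gives

$$u=\sqrt{1-\sigma}\int_0^\sigma\frac{\ell_k(\sqrt{1-y})^2}{(1-y)\sqrt{\sigma-y}}\,dy>0 .\qquad\square$$

**Theorem 2.2.** (The least degree of a polynomial density) If $\mathbf c$ is interior to $\mathsf M_n$, then problem (P1) has a solution and

$$\Lambda-1\le n+d<18\Lambda .$$

**Proof.** Let $g$ of degree $k$ satisfy (2.6). Multiply (2.4) by $|\sin\theta|$, integrate, and apply Lemma 2.6. This gives $\Lambda\le n+k+1$.

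Conversely, let $g$ solve (P2) and put $M=n+d_{\mathbb T}<9\Lambda$. The $\gamma_j$ are real, so we may replace $g$ by its even part. With $v$ from Lemma 2.7, the cosine polynomial $gv$ satisfies (2.6). Hence $n+d\le n+d_{\mathbb T}+M=2M$. □

Outside the hyperplane on which $\int\ell_n(1-2t)\,d\mu(t)=0$ we have $d\ge n$. There the theorem gives $(\Lambda-1)/2\le d<18\Lambda$.

**Corollary 2.1.** Let $\mathbf c$ be interior to $\mathsf M_n$, and let $J_m^*$ be the infimum of $J_m$ over the densities in $W_m^2[0,1]$ with moments $\mathbf c$. Then

$$J_m^*\le(18\Lambda)^{4m+2}\qquad\text{for every } m\ge1.$$

Moreover $J_m^*>0$ if $m\le\Lambda-n-1$, and $J_m^*=0$ if $m\ge18\Lambda-n$.

**Proof.** Here the norms are those of $L^2[0,1]$. The orthonormal polynomials $e_k=\sqrt{2k+1}\,\ell_k(1-2t)$ satisfy

$$|e_k|^2\le2k+1,\qquad \sum_{k\le d}\|e_k'\|^2=d(d+1)^2(d+2)\le(d+1)^4 .$$

So a solution $f$ of (P1) has $\|f\|\le d+1$, and each differentiation multiplies the norm by at most $(d+1)^2$. Thus $J_m(f)\le(d+1)^{4m+2}\le(18\Lambda)^{4m+2}$.

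For the remaining assertions it is enough to show that $J_m^*=0$ if and only if $m>d$. One direction is clear. Suppose that $J_m(f_i)\to0$ for densities $f_i$ with moments $\mathbf c$. Then $f_i$ differs from its Taylor polynomial of degree $m-1$ by a function tending uniformly to zero. These polynomials are bounded in $L^1$, so a subsequence converges to a polynomial density with moments $\mathbf c$. Hence $d<m$. □

## 3. THE LEAST BANDWIDTH

We turn to problem (P3). Integrals and norms now refer to the line, and $L(x^k)=c_k$ for $k\le2n$. A probability measure is called *admissible* if it satisfies the moment constraints of (P3). The definition of $\mathbf G$ gives

$$\Omega=\max_{p\neq0}\frac{L\big(2\,\mathrm{Im}(p'\bar p)\big)}{L(|p|^2)}, \tag{3.1}$$

where $p$ runs over the complex polynomials of degree $\le n$. Taking $p=x-i$ shows that $\Omega>0$.

### 3.1 Background Mathematics

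**Proposition 3.1.** A density $f$ has bandwidth $\le T$ if and only if $f=|\psi|^2$ for some $\psi\in L^2$ whose spectrum lies in $[-T/2,T/2]$. Any other interval of length $T$ may be used instead.

**Proof.** See Boas and Kac (1945). Multiplication by $e^{iax}$ moves the interval. □

**Proposition 3.2.** If $\mathbf H$ is positive definite, some finitely supported probability measure has the moments $c_0,\cdots,c_{2n}$. Every sequence of probability measures with bounded moments of order $2n$ has a weakly convergent subsequence. Along it the characteristic functions and the moments of lower order converge, and the moment of order $2n$ is lower semicontinuous.

**Proof.** See Akhiezer (1965) for the first statement. The rest follows from Helly's theorem and uniform integrability. □

### 3.2 Existence, uniqueness and size

**Lemma 3.1.** Every admissible density has bandwidth at least $\Omega$.

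**Proof.** Let $f=|\psi|^2$ be admissible, with the spectrum of $\psi$ in $[-T/2,T/2]$, and let $\deg p\le n$. Both $F=p\psi$ and $F=p\bar\psi$ are in $L^2$ and have spectrum in this interval. By Plancherel's theorem, each satisfies $\int2\,\mathrm{Im}(F'\bar F)\le T\int|F|^2$. In the average of the two inequalities the terms containing $\psi'$ cancel, and we get

$$L\big(2\,\mathrm{Im}(p'\bar p)\big)=\int2\,\mathrm{Im}(p'\bar p)f\le T\int|p|^2f\le T\,L(|p|^2).\qquad\square$$

**Lemma 3.2.** Some admissible density has bandwidth at most $9\Omega$.

**Proof.** Let $\mu$ be the finitely supported measure of Proposition 3.2. For $\epsilon>0$ take $\gamma_k=\int e^{ik\epsilon x}d\mu$, and put $y=(e^{i\epsilon x}-1)/(i\epsilon)$. The relation $q(e^{i\epsilon x})=p(y)$ is a bijection between polynomials of degree $\le n$, and

$$\epsilon\,w_n(q)=2\,\mathrm{Im}\big(e^{i\epsilon x}p'(y)\overline{p(y)}\big)-\epsilon n|p(y)|^2 .$$

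As $\epsilon\to0$ we have $y\to x$ locally uniformly. So $\mathbf\Gamma$ is positive definite for small $\epsilon$. By (2.1) and (3.1), the corresponding eigenvalue $\Lambda_\epsilon$ satisfies $\epsilon\Lambda_\epsilon\to\Omega$.

Theorem 2.1 provides $g_\epsilon\ge0$ of degree $<9\Lambda_\epsilon$ with these trigonometric moments. Let $f_\epsilon$ be the density equal to $\frac\epsilon{2\pi}g_\epsilon(\epsilon x)$ for $|x|\le\pi/\epsilon$ and to zero elsewhere. Then

$$\int y^j\bar y^kf_\epsilon=\int y^j\bar y^k\,d\mu\longrightarrow c_{j+k},\qquad 0\le j,k\le n .$$

On the support of $f_\epsilon$ we have $2|x|/\pi\le|y|\le|x|$. Hence the moments of order $2n$ are bounded, and a subsequence of $f_\epsilon$ converges weakly to a probability measure $\nu$. Uniform integrability for $j+k<2n$ and Fatou's lemma for $j=k=n$ show that $\nu$ is admissible.

Let $\varphi$ be a Schwartz function whose Fourier transform has compact support disjoint from $[-9\Omega,9\Omega]$. For small $\epsilon$,

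$$\int_{\mathbb R}\varphi(x)\,\frac\epsilon{2\pi}g_\epsilon(\epsilon x)\,dx=0 .$$

The periodic factor has mass one on each period. So the contribution of $|x|>\pi/\epsilon$ tends to zero, and $\int\varphi\,d\nu=0$. Thus $\hat\nu$ vanishes outside $[-9\Omega,9\Omega]$, and by Fourier inversion $\nu$ has a density. □

**Theorem 3.1.** (The density of least bandwidth) If $\mathbf H$ is positive definite, then problem (P3) has exactly one solution $f^*$. Its bandwidth $T$ satisfies

$$\Omega\le T\le9\Omega,$$

and

$$f^*(x)=\frac{|A(x)+B(x)e^{iTx}|^2}{P(x)^2},$$

where $A$ and $B$ are polynomials of degree $<n$ and $P$ is a real polynomial of degree $\le2n$.

**Proof.** *Existence.* The bounds on the infimum $T$ are Lemmas 3.1 and 3.2. By Proposition 3.2, a minimizing sequence has an admissible weak limit point. Its characteristic function vanishes outside $[-T,T]$, so it is a solution.

*The form of a solution.* Let $\mathcal F$ be the set of densities of bandwidth $\le T$ with a finite moment of order $2n$. Let $C\subset\mathbb R^{2n}$ consist of their moment vectors, with the last coordinate increased by an arbitrary nonnegative amount. The set $C$ is convex and contains $(c_1,\cdots,c_{2n})$.

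This point is not interior to $C$. Otherwise $(r^kc_k)_k\in C$ for some $0<r<1$, and a change of scale would give an admissible density of bandwidth $\le rT$. A supporting hyperplane therefore gives a nonconstant real polynomial $P=\sum_{k=1}^{2n}a_k(x^k-c_k)$ such that

$$a_{2n}\ge0,\qquad \int Pf\ge0\quad\text{for all }f\in\mathcal F .$$

An admissible $f$ has $\int Pf\le0$. So every solution has $\int Pf=0$.

Let $\mathcal V$ be the space of functions $\psi$ with spectrum in $[0,T]$ and $(1+|x|)^n\psi\in L^2$. By Proposition 3.1, the form $\int P\psi_1\bar\psi_2$ is positive semidefinite on $\mathcal V$, and every solution is $|\psi|^2$ for a null vector $\psi$. A null vector is orthogonal to all of $\mathcal V$ for this form. Hence the spectrum of the tempered distribution $P\psi$ does not meet $(0,T)$. It lies in $\{0,T\}$, which means that

$$P\psi=A+Be^{iTx} \tag{3.2}$$

for polynomials $A$ and $B$, not both zero.

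Let $k$ be the larger of their degrees. As $|x|\to\infty$, the right side of (3.2) is $x^k(a+a'e^{iTx}+o(1))$ with $(a,a')\ne(0,0)$. Since $x^n\psi\in L^2$, we get $k<\deg P-n$. In particular

$$k<n,\qquad 2k<\deg P. \tag{3.3}$$

*Uniqueness.* Let $f_j=|\psi_j|^2$, $j=1,2$, be solutions, with pairs $(A_j,B_j)$ as in (3.2). Then

$$A_1B_2-A_2B_1=P\,(\psi_1B_2-\psi_2B_1).$$

The $\psi_j$ are entire, so $P$ divides the left side. By (3.3) that side is zero. Hence $(A_j,B_j)=r_j(A_0,B_0)$ for one coprime pair $(A_0,B_0)$ and polynomials $r_j$ of degree $<n$.

It follows that $f_1-f_2=Ru$, where

$$R=|r_1|^2-|r_2|^2,\qquad u=|A_0+B_0e^{iTx}|^2/P^2\ge0 .$$

The degree of $R$ is less than $2n$, so $\int R^2u=\int R(f_1-f_2)=0$. Therefore $f_1=f_2$. □

For $n=1$ and variance $\sigma^2$ we have $\Omega=1/\sigma$, while Bohman's solution has $T=\pi/\sigma$. So here too the best upper constant lies between $\pi$ and 9.

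### 3.3 Increasing the order and the number of moments

The next theorem identifies $f^*$ as the smoothest density of infinite order.

**Theorem 3.2.** Let $\mathbf H$ be positive definite. For each $m\ge1$, exactly one admissible density $f_m\in W_m^2(\mathbb R)$ minimizes $J_m$. As $m\to\infty$, $f_m$ and its derivative of each fixed order converge uniformly to $f^*$ and the corresponding derivative, and

$$J_m(f_m)^{1/(2m)}\longrightarrow T\in[\Omega,9\Omega].$$

**Proof.** We have $2\pi J_m(f)=\int\xi^{2m}|\hat f(\xi)|^2d\xi$, and this is at most $2T^{2m+1}$ for $f=f^*$. A minimizing sequence has an admissible weak limit point. By Fatou's lemma the limit has a density in $W_m^2(\mathbb R)$ and attains the infimum. Strict convexity of the integral in $\hat f$ gives uniqueness.

Fix $k\ge0$ and $s>T$. By the Schwarz inequality,

$$\int_{|\xi|>s}|\xi|^k|\hat f_m|\,d\xi\le\Big(2T^{2m+1}\int_{|\xi|>s}\xi^{2k-2m}d\xi\Big)^{1/2}\longrightarrow0. \tag{3.4}$$

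So every weak limit point of $f_m$ has bandwidth $\le T$, and it equals $f^*$ by Theorem 3.1. Thus $\hat f_m\to\hat f^*$ pointwise. Bounded convergence on $[-s,s]$ and (3.4) give $\int|\xi|^k|\hat f_m-\hat f^*|\,d\xi\to0$. This proves the uniform convergence.

Finally, for $0<s<T$,

$$s^{2m}\int_{s<|\xi|<T}|\hat f_m|^2d\xi\le2\pi J_m(f_m)\le2T^{2m+1}.$$

The integral on the left has a positive limit, because $f^*$ has bandwidth exactly $T$. Take roots of order $2m$, let $m\to\infty$, and then let $s\to T$. □

Since our constants do not depend on $n$, all the moments can be prescribed at once. Write $\Omega_n$ and $T_n$ for the quantities belonging to $c_0,\cdots,c_{2n}$.

**Theorem 3.3.** (Moment sequences of band-limited densities) Let $c_0=1,c_1,c_2,\cdots$ be a real sequence whose Hankel matrices are all positive definite. It is the moment sequence of a density on $\mathbb R$ with compactly supported characteristic function if and only if

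$$\Omega_\infty=\sup_n\Omega_n<\infty .$$

In that case the least bandwidth is attained and lies in $[\Omega_\infty,9\Omega_\infty]$.

**Proof.** A density with all these moments is admissible for every $n$. Its bandwidth is therefore at least $\sup_nT_n\ge\Omega_\infty$.

Conversely, let $\Omega_\infty<\infty$. By Theorem 3.1, $\sup_nT_n\le9\Omega_\infty$. For each $k$, the solution of (P3) has $k$-th moment $c_k$ as soon as $2n>k$. By Proposition 3.2, a subsequence of these solutions converges weakly to a measure with all the moments $c_k$. Its bandwidth is at most $\sup_nT_n$. □

**Remark 3.** For the standard normal moments, the orthonormal Hermite polynomials satisfy $h_k'=\sqrt k\,h_{k-1}$. By (3.1), $\Omega_n$ is the largest zero of $h_{n+1}$. So $T_n$ has the exact order $\sqrt n$.

For the lognormal moments $c_k=e^{k^2/2}$, the polynomials $p_k=e^{-k^2}x^k$ have the Gram matrix $(e^{-(j-k)^2/2})$. This is a Toeplitz matrix with a continuous, strictly positive symbol. Also $p_k'=ke^{1-2k}p_{k-1}$. Hence $L(|p'|^2)/L(|p|^2)$ is bounded over all polynomials, and $\Omega_\infty<\infty$. Thus some density on the whole line has all the lognormal moments and a characteristic function with compact support.
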